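# Estimation of three or more high-dimensional covariance matrices: a threshold for attaining the best equivariant risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_1,\dots,S_k$ be independent $p\times p$ sample covariance matrices of normal data with degrees of freedom $n_1,\dots,n_k$, where $k$ is fixed and $p/n_i\to c_i\in(0,1)$. Put $N=n_1+\dots+n_k$, and suppose that any two population covariance matrices are within a factor $e^{\epsilon}$ of each other. This article asks whether a single estimator can match, under Stein's loss, the best affine equivariant estimator, which knows the population matrices up to a common congruence. For $k=2$ it can, for every fixed $\epsilon$. For $k\ge3$ there is a threshold. If $N\epsilon^2/p$ is below an absolute constant, a polynomial-time estimator built from noncommutative polynomials has regret $O(p^{-a})$ for some $a>0$. If the sample sizes are equal, $p/N$ is below an absolute constant and $N\epsilon^2/p$ is above another, the worst-case regret of every equivariant estimator stays away from zero. For arbitrary $c_i$, the same failure occurs once $\epsilon$ is large enough.

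*Keywords:* Covariance matrix estimation, Equivariance, High-dimensional asymptotics, Multi-sample problem, Schwinger–Dyson equation, Stein's loss.

## 1. Introduction

Covariance matrices are often needed for several related populations at once, and each sample then carries information about the other populations. In high dimension, equivariant shrinkage is an effective way to use such information. For one matrix, the idea goes back to Stein [12], and its asymptotically optimal form is given in [6, 7]. For two matrices, Loh [8] studied estimators that are equivariant under all linear changes of variables. Wen [15] found the optimal limiting shrinkage functions in that class and showed that they can be estimated. In both problems the best equivariant estimator depends on an unknown spectrum, yet knowing this spectrum gives no asymptotic advantage.

In this article we ask whether this remains true when a third matrix is added. Three matrices generally have no simultaneous diagonalizer, so equivariant estimators no longer reduce to shrinkage of eigenvalues. We work under three assumptions.

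**Assumption 1.** $S_i=n_i^{-1}\Sigma_i^{1/2}X_iX_i^\top\Sigma_i^{1/2}$ for $i\in\{1,\dots,k\}$, where $\Sigma_i$ is positive definite and the $X_i$ are independent $p\times n_i$ matrices of iid standard normal entries.

**Assumption 2.** $k\ge2$ is fixed and $p/n_i\to c_i\in(0,1)$. We write $N=\sum_i n_i$, $\alpha_i=n_i/N$ and $\gamma=\lim p/N$.

**Assumption 3.** For a fixed $\epsilon>0$, the tuple $\Sigma=(\Sigma_1,\dots,\Sigma_k)$ lies in
$$\Theta(\epsilon)=\{\Sigma:\Sigma_i\preceq e^{\epsilon}\Sigma_j\text{ for all }i,j\}.$$

As in [15], only ratios are restricted, and each $\Sigma_i$ may be arbitrarily ill-conditioned. The loss for one matrix is
$$L(\hat\Sigma_i,\Sigma_i)=p^{-1}\{\operatorname{tr}(\Sigma_i^{-1}\hat\Sigma_i)-\ln\det(\Sigma_i^{-1}\hat\Sigma_i)-p\},$$
and its expectation is $R_i(\hat\Sigma,\Sigma)$. An estimator is *equivariant* if replacing every $S_j$ by $AS_jA^\top$ replaces $\hat\Sigma_i$ by $A\hat\Sigma_iA^\top$, for every invertible $A$. Let $R_i^{\rm or}(\Sigma)$ be the least value of $R_i(\cdot,\Sigma)$ over equivariant estimators. The *minimax regret* is
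$$\mathcal R_p(\epsilon)=\inf_{\hat\Sigma\ \rm equivariant}\ \sup_{\Sigma\in\Theta(\epsilon)}\ \sum_{i=1}^k\{R_i(\hat\Sigma,\Sigma)-R_i^{\rm or}(\Sigma)\}.$$

The oracle attaining $R_i^{\rm or}$ knows $\Sigma$ up to congruence. For $k=2$ this amounts to $p$ numbers. For $k\ge3$ it amounts to at least $kp(p+1)/2-p^2$ numbers, as many in order as the data contain. One might therefore expect the oracle always to have an advantage. We show that it has none, asymptotically, when $\epsilon$ is a small multiple of $\sqrt{p/N}$, the sampling error of the pooled covariance matrix. For $k\ge3$, equal sample sizes and small $\gamma$, it does have an advantage when $\epsilon$ is a large multiple of $\sqrt{p/N}$. The constants in both statements are independent of $k$.

Existing work on several populations includes linear shrinkage towards the pooled matrix [3, 10], which optimizes over a few coefficients. Recent work treats polynomial shrinkage of one sample covariance matrix [1], Bayes approximations to the equivariant oracle for one matrix [17], and shrinkage of variance components [16]. For the denoising of one matrix, Semerjian [11] approaches the Bayes estimator through low-degree polynomials. We are not aware of an earlier result on attaining, or failing to attain, the best affine equivariant risk for $k\ge3$.

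Several tools are borrowed. Our estimator combines the Stein–Haff identity [4, 12] with score matching [5], and is related to Voiculescu's conjugate variables [14]. The contraction of Schwinger–Dyson equations for orthogonal matrix integrals at weak coupling is due to Collins, Guionnet and Maurel-Segala [2]. We run this contraction for matrix-valued posterior means, with the coupling measured in operator norm. That choice gives the correct dependence on $k$.

Section 2 identifies the oracle and gives two identities. Section 3 constructs the estimator and states its optimality in Theorems 1 and 2. Section 4 contains the impossibility results, Theorems 3 and 4. Proofs are collected in the Appendix.

We write $\tau=p^{-1}\operatorname{tr}$ and $\|A\|_\tau^2=\tau(AA^\top)$, and $\|A\|$ is the spectral norm. Constants $C$ may change from line to line and, unless called absolute, may depend on $k$, the $c_i$, $\epsilon$ and the tuning constant $\kappa$ below. Bounds hold for all large $p$, uniformly over $\Theta(\epsilon)$. An event is *overwhelming* if its complement has probability at most $Ce^{-p/C}$. We use standard facts on Gaussian matrices from [13]: Gaussian concentration, Bernstein's inequality, and the bound $\sqrt n\pm(\sqrt p+s)$ on the singular values of a standard normal $p\times n$ matrix, which fails with probability at most $2e^{-s^2/2}$.

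## 2. Some preliminary results

### 2.1. The oracle estimator

Define
$$W=\sum_j\alpha_jS_j,\qquad T_j=\alpha_jW^{-1/2}S_jW^{-1/2},\qquad Q_j=W^{1/2}\Sigma_j^{-1}W^{1/2}.$$
The tuple $T=(T_1,\dots,T_k)$ is observable and satisfies $\sum_jT_j=I$. When we condition on $T$, it is understood that all the $T_j$ and $Q_j$ have first been conjugated by one independent Haar orthogonal matrix. This changes no trace and no risk of an equivariant estimator.

**Proposition 1.** *Under Assumptions 1–2, the equivariant estimators are those of the form*
$$\hat\Sigma_i=W^{1/2}F_i(T)^{-1}W^{1/2},\tag{1}$$
*where $F_i$ is positive definite and commutes with orthogonal conjugation. Given $T$, the law of $Q$ is proportional to*
$$\exp\Big\{-\frac N2\sum_j\operatorname{tr}(Q_jT_j)\Big\}\mu(dQ),\tag{2}$$
*where $\mu$ is invariant under orthogonal conjugation and does not depend on $T$. The risk $R_i^{\rm or}$ is attained by $F_i^{\rm or}=\mathrm E(Q_i\mid T)$, and*
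$$R_i(\hat\Sigma,\Sigma)-R_i^{\rm or}(\Sigma)=\mathrm E\,L(F_i^{\rm or},F_i).\tag{3}$$

**Remark 1.** Suppose that $\mathcal M(S)$ is a nonempty compact set of candidate estimates that depends measurably and equivariantly on the data. Then $R_i^{\rm or}\le\mathrm E\sup_{M\in\mathcal M(S)}L(M,\Sigma_i)$. Indeed, we may select a candidate as a measurable function of the conjugated tuple $T$, and $F_i^{\rm or}$ minimizes the conditional expected loss given $T$.

### 2.2. Two identities

Let $\Xi=(N/p)\sum_j(Q_jT_j-T_jQ_j)$. For an orthonormal basis $e_1,\dots,e_p$, put $J=e_ue_v^\top-e_ve_u^\top$. Let $\partial_Jf$ be the derivative of $f(e^{sJ}Qe^{-sJ},T)$ at $s=0$.

**Lemma 1.** *For every $f$ that is polynomial in the entries of $Q$,*
$$\mathrm E(\partial_Jf\mid T)=p\,\mathrm E(\Xi_{vu}f\mid T).$$
*The basis may depend on $T$.*

For a word $w=T_{j_1}\cdots T_{j_\ell}$, let $w_{<r}$ and $w_{>r}$ be its parts before and after the $r$th letter. The empty word is $I$. Define the statistic
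$$\hat b_i(w)=\alpha_i\tau(w)+\frac pN\sum_{r=1}^{\ell}\tau\big[w_{<r}\{\mathbf 1(j_r=i)I-T_{j_r}\}\big]\,\tau(w_{>r}T_i).$$

**Lemma 2.** $|\mathrm E\,\hat b_i(w)-\mathrm E\,\tau(Q_iwT_i)|\le\ell/N$.

## 3. Estimation of $(\Sigma_1,\dots,\Sigma_k)$

### 3.1. The bona fide estimator

Let $t=\lceil\ln p\rceil$. For coefficients $\theta=(\theta_w)$ indexed by the words of length at most $t$, write $F_\theta=\sum_w\theta_ww$. Let $\mathcal P=\{\theta:\sum_w|\theta_w|\le\sqrt p\}$ and fix a constant $\kappa>1$. For each $i$, we proceed as follows.

1. Find $\hat\theta$ minimizing $\tau(F_\theta T_iF_\theta^\top)-2\sum_w\theta_w\hat b_i(w)$ over $\mathcal P$.
2. Symmetrize $F_{\hat\theta}$ and clip its eigenvalues to $[\kappa^{-1},\kappa]$. Call the result $\hat F_i$.
3. Set $\hat\Sigma_i^{BF}=W^{1/2}\hat F_i^{-1}W^{1/2}$.

Step 1 is a convex quadratic program in $O(p^{\ln k})$ variables, so the estimator can be computed in polynomial time for fixed $k$. The matrix $F_{\hat\theta}$ is unique because $T_i$ is positive definite. The objective involves only traces of words, so $\hat\Sigma^{BF}$ is equivariant.

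### 3.2. Optimality

The first result reduces optimality to a question of approximation.

**Proposition 2.** *Under Assumptions 1–3, for every sufficiently large fixed $\kappa$,*
$$R_i(\hat\Sigma^{BF},\Sigma)-R_i^{\rm or}(\Sigma)\le C\,\mathrm E\min\Big\{1,\min_{\theta\in\mathcal P}\|F_\theta-F_i^{\rm or}\|_\tau^2\Big\}+\frac{C(\ln p)^3}{\sqrt p}.$$

The oracle is an integral over a group of dimension $p^2$, and it depends on the whole congruence class of $\Sigma$. The next theorem rests on showing that, below the threshold, it is nevertheless close to a polynomial in $T$ of logarithmic degree.

**Theorem 1.** *There is an absolute constant $\eta>0$ with the following property. Suppose that Assumptions 1–3 hold with $\epsilon^2\le\eta\gamma$, and take $\kappa=40$. Then, for some $a>0$ depending only on $k$ and the $c_i$,*
$$\sup_{\Sigma\in\Theta(\epsilon)}\sum_{i=1}^k\{R_i(\hat\Sigma^{BF},\Sigma)-R_i^{\rm or}(\Sigma)\}\le Cp^{-a}.$$

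For two matrices no smallness condition is needed.

**Theorem 2.** *Suppose that Assumptions 1–3 hold with $k=2$. For every $\epsilon$ and every sufficiently large fixed $\kappa$, the supremum in Theorem 1 tends to $0$.*

Theorem 2 is a normal-data counterpart of Theorem 8 of [15]. There the competitors have convergent shrinkage functions, whereas here they are all equivariant estimators. We include it so that two and three matrices are compared with the same benchmark.

## 4. When the oracle cannot be matched

### 4.1. Failure at the same order of $\epsilon$

**Theorem 3.** *There are absolute constants $\gamma_0,C_0>0$ with the following property. Under Assumptions 1–2 with $k\ge3$, partition $\{1,\dots,k\}$ into nonempty sets $I_1,I_2,I_3$. Put $\gamma_s=(\sum_{i\in I_s}c_i^{-1})^{-1}$, and label the sets so that $\gamma_1,\gamma_2\le\gamma_3$. If $\gamma_3\le\gamma_0$ and $\epsilon^2\ge C_0\gamma_3$, then*
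$$\liminf_{p\to\infty}\ \inf_{\hat\Sigma}\ \sup_{\Sigma\in\Theta(\epsilon)}\sum_{i\in I_3}\{R_i(\hat\Sigma,\Sigma)-R_i^{\rm or}(\Sigma)\}\ge\frac{|I_3|\,\gamma_3}{7},$$
*where the infimum is over all estimators, equivariant or not.*

### 4.2. Failure for arbitrary sample sizes

For $y\in(0,1)$, let $\varphi(y)=1+y^{-1}(1-y)\ln(1-y)$. This is the limiting Stein risk of a sample covariance matrix when $p/n\to y$, and $\varphi(y)\ge y/2$.

**Theorem 4.** *Under Assumptions 1–2 with $k\ge3$,*
$$\lim_{\epsilon\to\infty}\liminf_{p\to\infty}\ \inf_{\hat\Sigma}\ \sup_{\Sigma\in\Theta(\epsilon)}\sum_{i=3}^k\{R_i(\hat\Sigma,\Sigma)-R_i^{\rm or}(\Sigma)\}\ge\sum_{i=3}^k\varphi\Big(\frac{c_i}{1+c_i}\Big),$$
*where the infimum is over all estimators.*

In both proofs, two populations provide a frame of reference. The oracle knows the other matrices relative to this frame, and only a few parameters remain to be fitted. For equal sample sizes and $c_i\to0$, the bound in Theorem 4 is the fraction $(k-2)/k$ of the entire limiting risk of $(S_1,\dots,S_k)$.

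### 4.3. The threshold

An equivariant estimator has nonnegative regret in every component, so Theorems 3 and 4 also bound $\mathcal R_p(\epsilon)$ from below. Let $\epsilon_*=\sup\{\epsilon:\mathcal R_p(\epsilon)\to0\}$. For equal sample sizes, we can take $|I_3|=\lfloor k/3\rfloor$ and $|I_1|,|I_2|\ge|I_3|$, which gives $\gamma_3\le5\gamma$. We obtain the following result.

**Corollary 1.** *Under Assumptions 1–2, $\epsilon_*=\infty$ if $k=2$, and $0<\epsilon_*<\infty$ if $k\ge3$. If $k\ge3$, all $c_i$ are equal and $\gamma\le\gamma_0/5$, then*
$$\eta\gamma\le\epsilon_*^2\le5C_0\gamma.$$

We have not determined the sharp constant, and $\eta$ and $a$ are not optimized. Normality is used throughout. The results are theoretical, and we report no simulations.

## Appendix A. Proofs of the results in Section 2

### A.1. Proof of Proposition 1

Equivariance with $A=W^{-1/2}$ gives (1). Conversely, transforming the data by $A$ conjugates $T$ by the orthogonal matrix $(AWA^\top)^{-1/2}AW^{1/2}$. Hence every estimator of the stated form is equivariant.

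Put $B_j=n_jS_j$ and $B=NW$. The joint density of the $B_j$ is proportional to
$$\prod_j(\det B_j)^{(n_j-p-1)/2}\exp\{-\operatorname{tr}(\Sigma_j^{-1}B_j)/2\}.$$
The Jacobian of the change of variables to $(B,T)$ is a power of $\det B$. Also $\det B_j=\det B\det T_j$ and $\operatorname{tr}(\Sigma_j^{-1}B_j)=N\operatorname{tr}(Q_jT_j)$. Thus the law of $(B,T)$ is the exponential in (2) times a product measure, whose $T$-factor is invariant under conjugation. Since $Q$ is a function of $B$, averaging over the Haar matrix gives (2). It follows that $F_i^{\rm or}$ commutes with conjugation.

Finally, the loss of (1) is $\tau(Q_iF_i^{-1})+\tau(\ln F_i)-\tau(\ln Q_i)-1$. Conditioning on $T$ gives (3). □

### A.2. Proof of Lemma 1

Conjugate $Q$ by $e^{sJ}$ in the integral of $f$ against (2). The integral does not change, so its derivative at $s=0$ vanishes. The derivative of the exponent is $-(p/2)\operatorname{tr}(J\Xi)=-p\,\Xi_{vu}$, since $\Xi$ is antisymmetric. □

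### A.3. Proof of Lemma 2

Let $Y=\Sigma_i^{1/2}X_i$, with columns $y_s$, and let
$$\Phi=B_{j_1}B^{-1}\cdots B_{j_\ell}B^{-1}=B^{1/2}wB^{-1/2}.$$
Given the other samples, $\Phi$ is smooth in $Y$ with derivatives of polynomial growth. Gaussian integration by parts gives
$$N\,\mathrm E\operatorname{tr}(Q_iwT_i)=\mathrm E\operatorname{tr}(Y^\top\Sigma_i^{-1}\Phi Y)=n_i\,\mathrm E\operatorname{tr}w+\mathrm E\sum_{u,s}e_u^\top\frac{\partial\Phi}{\partial Y_{us}}y_s .$$
Differentiating the $r$th factor of $\Phi$ gives $U(e_uy_s^\top+y_se_u^\top)V$, where
$$U=B^{1/2}w_{<r}\{\mathbf 1(j_r=i)I-T_{j_r}\}B^{-1/2},\qquad V=B^{-1/2}w_{>r}B^{-1/2}.$$
Its contribution to the last sum is $\operatorname{tr}(U)\operatorname{tr}(VB_i)+\operatorname{tr}(UB_iV^\top)$. The first term is $Np$ times the $r$th summand of $\hat b_i(w)$, including its factor $p/N$. The second is the trace of a matrix similar to a product of contractions, so it is at most $p$ in absolute value.Dividing by $Np$ completes the proof. □

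## Appendix B. Proofs of the results in Section 3

By equivariance we may take $\Sigma_1=I$. Put $Z_j=n_j^{-1}X_jX_j^\top-I$. Let $\mathcal E$ be an overwhelming event on which each $I+Z_j$ has its spectrum in $[(1-\sqrt{c_j})^2/2,\,5]$. On $\mathcal E$, the spectra of $W$, $T_j$ and $Q_j$ lie in a fixed compact subinterval of $(0,\infty)$. By "sufficiently large $\kappa$" we mean that
$$2\kappa^{-1}I\preceq Q_j\preceq(\kappa/2)I\quad\text{on }\mathcal E,\text{ for all }j.\tag{B.1}$$
We use two standard facts.

(F1) Always $\|T_j\|\le1$. Moreover, $\mathrm E\|Q_j\|^q\le C^q$ for $1\le q\le p$, and $\tau(\ln Q_j)$ has a bounded second moment. The last claim uses $W\succeq\alpha_1S_1$ and the Bartlett decomposition.

(F2) Before the Haar conjugation, $T_j$ and $Q_j$ are $Cp^{-1/2}$-Lipschitz functions of $(X_1,\dots,X_k)$ on $\mathcal E$, in Frobenius norms. Hence the normalized trace of a product of $\ell$ such matrices, each of norm at most $K$ with $K\ge1$, is $C\ell K^\ell/p$-Lipschitz on $\mathcal E$. It extends to the whole space with the same bound and Lipschitz constant, and Gaussian concentration applies to the extension.

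### B.1. Proof of Proposition 2

Let $D=\max_w|\hat b_i(w)-\tau(Q_iwT_i)|$, the maximum being over words of length at most $t$. Since $\|T_j\|\le1$, each difference is $Ct^2/p$-Lipschitz on $\mathcal E$. By Lemma 2, its mean is $O(t/p)$. There are at most $k^{t+1}$ words, so (F1), (F2) and a union bound give $\mathrm ED\le Ct^3/p$.

Write $\|A\|_i^2=\tau(AT_iA^\top)$. Then
$$\|F_\theta-F_i^{\rm or}\|_i^2=\|F_\theta\|_i^2-2\sum_w\theta_w\,\mathrm E\{\tau(Q_iwT_i)\mid T\}+\|F_i^{\rm or}\|_i^2 .$$
The definition of $\hat\theta$ therefore gives
$$\|F_{\hat\theta}-F_i^{\rm or}\|_i^2\le\min_{\theta\in\mathcal P}\|F_\theta-F_i^{\rm or}\|_\tau^2+4\sqrt p\,\mathrm E(D\mid T).\tag{B.2}$$

Let $\mathcal F$ be the event that $\|T_i^{-1}\|\le C$ and $\kappa^{-1}I\preceq F_i^{\rm or}\preceq\kappa I$. By (B.1),
$$2\kappa^{-1}\Pr(\mathcal E\mid T)\,I\preceq F_i^{\rm or}\preceq\{\kappa/2+\mathrm E(\|Q_i\|\mathbf 1_{\mathcal E^c}\mid T)\}I.$$
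Markov's inequality shows that $\mathcal F$ is overwhelming.

Step 2 of the estimator is the Frobenius projection onto a convex set, and this set contains $F_i^{\rm or}$ on $\mathcal F$. Hence, on $\mathcal F$,
$$L(F_i^{\rm or},\hat F_i)\le\kappa^4\|\hat F_i-F_i^{\rm or}\|_\tau^2\le C\|F_{\hat\theta}-F_i^{\rm or}\|_i^2,$$
and the minimum in (B.2) is at most $\kappa^2$.

On $\mathcal F^c$, concavity of $\ln\det$ gives
$$L(F_i^{\rm or},\hat F_i)\le\ln\kappa+\mathrm E\{\kappa\tau(Q_i)-\tau(\ln Q_i)\mid T\}.$$
This has a bounded second moment, so $\mathcal F^c$ contributes an exponentially small amount. The result follows from (3) and (B.2). □

### B.2. Proof of Theorem 1

For matrices $A$ and $B$, let $A\otimes B$ denote the operator $Y\mapsto AYB$ on $(\mathbb R^{p\times p},\|\cdot\|_\tau)$. Square brackets denote the application of an operator to a matrix. Fix $i$ and put
$$x_0=Q_i,\qquad x_j=Q_j-\sum_l\alpha_lQ_l\quad(1\le j\le k),$$
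$$\zeta=\frac Np\sum_{j=1}^kx_jT_j,\qquad \mathsf Z=\frac Np\sum_{j=1}^kT_j\otimes x_j .$$
Since $\sum_jT_j=I$, we have
$$\Xi=\zeta-\mathsf Z[I].\tag{B.3}$$

**Lemma 3.** *Let $\beta=1/72$. If $\eta$ is a small enough absolute constant, then $\mathcal E$ can be chosen so that (B.1) holds with $\kappa=40$, and $\|\zeta\|\le\beta$ and $\|\mathsf Z\|\le\beta$ on $\mathcal E$. The bound on $\mathsf Z$ also holds when the $T_j$ and the $x_j$ are computed from two different data sets in $\mathcal E$.*

*Proof.* All constants $C$ in the norm bounds of this proof are absolute. We may assume that $\epsilon\le0.01$. Since $\gamma<1/2$, the singular values of $N^{-1/2}(X_1,\dots,X_k)$ lie in $[0.28,1.72]$ with overwhelming probability. Inserting the factors $\Sigma_j^{1/2}$ changes them by at most $\sqrt5\,\epsilon$. So we may require $I/16\preceq W\preceq4I$ on $\mathcal E$, which gives (B.1).

Let $\Delta_j=\Sigma_j^{-1}-\sum_l\alpha_l\Sigma_l^{-1}$. Then $\|\Delta_j\|\le3\epsilon$, $\sum_j\alpha_j\Delta_j=0$ and $x_j=W^{1/2}\Delta_jW^{1/2}$. Also $\|S_j-I-Z_j\|\le C\epsilon$ on $\mathcal E$. Removing the outer factors $W^{\pm1/2}$, from whichever data set they come, gives
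$$\|\zeta\|\le\frac{CN}p\Big(\Big\|\sum_j\alpha_j\Delta_jZ_j\Big\|+\epsilon^2\Big),\qquad
\|\mathsf Z\|\le\frac{CN}p\Big(\Big\|\sum_j\alpha_jZ_j\otimes\Delta_j\Big\|+\epsilon^2\Big).$$
It suffices to show that both random norms on the right are at most $C\epsilon\sqrt{p/N}$ with overwhelming probability. The two bounds then become $C(\sqrt\eta+\eta)$.

For unit vectors $u,v$, the number $u^\top(\sum_j\alpha_j\Delta_jZ_j)v$ is an average of $N$ independent centered variables with subexponential norm at most $C\epsilon$. Bernstein's inequality and a net argument bound the first norm.

For the second we use a comparison of moments familiar from operator space theory; see [9]. The entries of $Z_j$ are averages of Wick products of independent standard normal variables. By Wick's formula, every $\mathrm E\operatorname{tr}(Z_{j_1}\cdots Z_{j_{2p}})$ is nonnegative. Expanding the power therefore gives
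$$\mathrm E\operatorname{tr}\Big(\sum_j\alpha_jZ_j\otimes\Delta_j\Big)^{2p}\le p(3\epsilon)^{2p}\,\mathrm E\operatorname{tr}\Big(\sum_j\alpha_jZ_j\Big)^{2p}\le p^2\big(C\epsilon\sqrt{p/N}\big)^{2p}.$$
The last step holds because $I+\sum_j\alpha_jZ_j$ is a standard sample covariance matrix with $N$ degrees of freedom. Markov's inequality finishes the proof. □

*Step 1: a recursion for conditional means.* Consider formal words in the *data letters* $T_1,\dots,T_k$ and the *population letters* $x_0,\dots,x_k$. The *degree* of a word is its number of population letters. We regard $\Xi$ as the formal polynomial (B.3), and write $\bar\tau(v)=\mathrm E\{\tau(v)\mid\mathcal E\}$.

Let $f$ be a word of degree $d$ that begins with a population letter. For $1\le r\le d$, write $f=U_ry_rV_r$, where $y_r$ is the $r$th population letter. Thus $U_1=I$, and
$$\partial_Jf=\sum_r(U_rJy_rV_r-U_ry_rJV_r).$$
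Multiply the identity of Lemma 1 on the left by $e_ve_u^\top$, and sum over $u$ and $v$. Since
$$\sum_{u,v}e_ve_u^\top UJV=\operatorname{tr}(U)V-U^\top V,$$
the following expression has conditional mean zero given $T$:
$$\sum_r\{\tau(U_r)y_rV_r-\tau(U_ry_r)V_r\}-\frac1p\sum_r(U_r^\top y_r-y_rU_r^\top)V_r-\Xi f.\tag{B.4}$$
The term $\tau(U_1)y_1V_1$ is $f$ itself.

Every word of positive degree is uniquely $w=hf$, with $h$ of degree zero and $f$ as above. Define a linear map on formal polynomials by
$$\mathcal Dw=h\Big\{\sum_{r=1}^d\bar\tau(U_ry_r)V_r-\sum_{r=2}^d\bar\tau(U_r)y_rV_r+\Xi f\Big\}.$$
Write $\|A\|_{L^2}=(\mathrm E\|A\|_\tau^2)^{1/2}$. By (B.4), (F1) and (F2), a word of length $\ell\le t$ satisfies
$$\|\mathrm E(w-\mathcal Dw\mid T)\|_{L^2}\le C^\ell/p.\tag{B.5}$$
Only concentration under the law of the data is used here.

Set $G_0=x_0$ and $\mathcal DG_{m-1}=H_m+G_m$, where $H_m$ collects the words of degree zero. The map $\mathcal D$ increases length by at most two. Also $|\bar\tau(v)|\le\kappa^{\deg v}$, so $\mathcal D$ is bounded for the norm $\sum_w|\theta_w|(2\kappa)^{\deg w}$.

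Hence, for $m\ge1$, the polynomials $G_m$ and $H_1+\dots+H_m$ involve words of length at most $2m+1$, and their coefficients have absolute sum at most $C^m$. Summing (B.5) gives, for $2m+1\le t$,
$$\|F_i^{\rm or}-(H_1+\dots+H_m)\|_{L^2}\le\|G_m\|_{L^2}+C^m/p.\tag{B.6}$$

*Step 2: the remainder decays geometrically.* Bounding $G_m$ word by word would lose the cancellation in Lemma 3, so we group its words. A *chain* of degree $d$ is a formal operator product
$$\mathsf A=(h_0\otimes I)\,\mathsf A_1\,(h_1\otimes I)\cdots\mathsf A_d\,(h_d\otimes I),\qquad\mathsf A_r\in\{I\otimes x_0,\ I\otimes\zeta,\ \mathsf Z\},$$
where the $h_r$ are polynomials in the data letters with nonrandom coefficients. Its *size* is the product of

- the numbers $\sup_{\mathcal E}\|h_r\|$,
- a factor $\kappa$ for each $I\otimes x_0$, and
- a factor $\beta$ for each $I\otimes\zeta$ or $\mathsf Z$.

By Lemma 3, $\|\mathsf A[I]\|_\tau$ is at most the size of $\mathsf A$ on $\mathcal E$.

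Every chain is a sum of formal tensors $h\otimes f$ with $h$ of degree zero. Define $\pi$ linearly by $\pi(h\otimes f)=\bar\tau(f)h$. Then $\pi(\mathsf A)$ is a polynomial in the data letters with nonrandom coefficients, and
$$\sup_{\mathcal E}\|\pi(\mathsf A)\|\le\text{size of }\mathsf A.\tag{B.7}$$
To see this, evaluate the right tensor factors at an independent data set conditioned on $\mathcal E$. By Lemma 3, the resulting operator has norm at most the size of $\mathsf A$. Its normalized partial trace has no larger norm, and $\pi(\mathsf A)$ is the average of this partial trace over the independent data set.

Now expand $\mathsf A[I]$. Its terms have the form $hf_d\cdots f_1$, where $f_r$ is the right factor of $\mathsf A_r$. Each $f_r$ begins with its only population letter. Write $\mathsf A=\mathsf A_r^-\mathsf A_r\mathsf A_r^+$. The definition of $\mathcal D$ gives, for $d\ge1$,
$$\mathcal D(\mathsf A[I])=\sum_{r=1}^d\mathsf A_r^-[\pi(\mathsf B_r)]-\sum_{r=1}^{d-1}\mathsf A_r^-\mathsf A_r[\pi(\mathsf A_r^+)]+\mathsf A(I\otimes\zeta)[I]-\mathsf A\mathsf Z[I].\tag{B.8}$$
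Here $\mathsf B_r=\mathsf A_r\mathsf A_r^+$, except that $\mathsf B_r=\mathsf A_r^+\mathsf Z$ when $\mathsf A_r=I\otimes\zeta$.

To check the exception, write $\mathsf A_r^+=\sum h\otimes f$. Cutting after the letter $x_j$ of $\zeta$ leaves $(N/p)\sum hT_j\,\bar\tau(fx_j)$. By cyclicity of the trace, this is $\pi(\mathsf A_r^+\mathsf Z)$.

Since $\mathsf C[h]=\mathsf C(h\otimes I)[I]$ for any chain $\mathsf C$, every term of (B.8) is again a chain applied to $I$. By (B.7), the chains in the two sums are no larger in size than $\mathsf A$. Each degree below $d$ occurs among them at most twice. The last two chains have degree $d+1$ and $\beta$ times the size of $\mathsf A$.

Give a chain of degree $d$ the *cost* $9^d$ times its size. Then (B.8) multiplies the total cost by at most
$$2\sum_{j\ge1}9^{-j}+18\beta=\tfrac14+\tfrac14=\tfrac12 .$$
The initial chain $I\otimes x_0$ has cost $9\kappa$, and $G_m$ is the sum of the chains of positive degree that remain after $m$ steps. Therefore $\|G_m\|_\tau\le9\kappa2^{-m}$ on $\mathcal E$. By (F1), the complement of $\mathcal E$ adds at most $C^me^{-p/C}$ to $\|G_m\|_{L^2}$.

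*Step 3: conclusion.* Take $m=\lfloor a'\ln p\rfloor$, with $a'>0$ so small that $C^m\le\sqrt p$ and $2m+1\le t$. Then $H_1+\dots+H_m=F_\theta$ for some $\theta\in\mathcal P$. By (B.6),
$$\mathrm E\|F_\theta-F_i^{\rm or}\|_\tau^2\le C(4^{-m}+p^{-1}).$$
All constants are uniform in $\epsilon^2\le\eta\gamma$. Proposition 2 completes the proof. □

### B.3. Proof of Theorem 2

Use an eigenbasis of $T_1$. Its eigenvalues $t_u\in[0,1]$ are almost surely distinct. Since $T_2=I-T_1$, equivariance under sign changes makes $F_i^{\rm or}$ diagonal in this basis, with entries $f_u$, say.

Applying Lemma 1 to the entry $(Q_i)_{vu}$ gives
$$f_v-f_u=N(t_u-t_v)\,\mathrm E\{(Q_1-Q_2)_{vu}(Q_i)_{vu}\mid T\}.$$
By the Cauchy–Schwarz inequality and (F1),
$$V=\frac1{p^2}\sum_{u\ne v}\frac{|f_u-f_v|}{|t_u-t_v|}\qquad\text{satisfies}\qquad\mathrm EV\le C.$$

Fix an integer $M$. For $x\ne0$ we have $\sum_{m=1}^M2^m\mathbf 1(|x|\le2^{-m})\le2/|x|$. So there is $h\in\{2^{-1},\dots,2^{-M}\}$ with
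$$p^{-2}\sum_{|t_u-t_v|\le h}|f_u-f_v|\le2Vh/M .$$
Put $K(x)=(1-|x|/h)_+$ and
$$q(x)=\frac1p\sum_vK(x-t_v),\qquad\phi(x)=\frac{p^{-1}\sum_vK(x-t_v)f_v}{\max\{q(x),h/\sqrt M\}}.$$
Work on the event $\mathcal F$ of Appendix B.1. There $0\le\phi\le\kappa$, and the Lipschitz constant of $\phi$ is bounded in terms of $M$ and $\kappa$.

Divide $[0,1]$ into $2/h$ intervals of length $h/2$. An interval containing some $t_u$ with $q(t_u)<h/\sqrt M$ contains at most $2ph/\sqrt M$ eigenvalues. So the fraction of such indices $u$ is at most $4/\sqrt M$. Consequently,
$$\frac1p\sum_u|\phi(t_u)-f_u|^2\le\frac{\kappa(2V+4\kappa)}{\sqrt M}.$$

A Bernstein polynomial approximates $\phi$ within $1/M$ on $[0,1]$, with degree and coefficients bounded in terms of $M$ and $\kappa$. For large $p$, its value at $T_1$ is $F_\theta$ for some $\theta\in\mathcal P$. Proposition 2 then bounds the upper limit of the worst-case regret by $C/\sqrt M$. Letting $M\to\infty$ completes the proof. □

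## Appendix C. Proofs of the results in Section 4

**Lemma 4.** *Let $S$ be a normal sample covariance matrix with $n$ degrees of freedom and population matrix $\Gamma$. Let $p/\nu\to d\in(0,1)$ and $p/(n+\nu)\to y>0$. Let $\mathcal K$ be the set of symmetric matrices whose spectra lie in a fixed compact subinterval of $(0,\infty)$ containing $[(1+\sqrt d)^{-2},(1-\sqrt d)^{-2}]$ in its interior. Then there is a prior on $\mathcal K$ under which every estimator of $\Gamma$ has Bayes risk at least $\varphi(y)-o(1)$.*

*Proof.* First let $\Gamma^{-1}$ be Wishart with $\nu$ degrees of freedom and mean $I$. The posterior law of $\Gamma^{-1}$ is Wishart with $n+\nu$ degrees of freedom, and the Bayes estimator is $\{\mathrm E(\Gamma^{-1}\mid S)\}^{-1}$. Its Bayes risk is
$$-\frac1p\sum_{j=0}^{p-1}\mathrm E\ln\frac{\chi^2_{n+\nu-j}}{n+\nu}\ \longrightarrow\ -\int_0^1\ln(1-ys)\,ds=\varphi(y).$$

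Now condition the prior on $\Gamma\in\mathcal K$, which is an overwhelming event. The new Bayes estimator takes values in $\mathcal K$, so its loss has a bounded second moment under the original prior. The original Bayes risk is therefore at most the new one plus $o(1)$. □

Split the coordinates into $m\ge3$ blocks whose sizes differ by at most one. Let $\Lambda$ be the diagonal matrix equal to $s$ on the $s$th block. Let $\mathcal B$ be the set of block diagonal matrices of norm at most $1$, and put $\omega_m=\sqrt{(\ln m)/m}$.

**Lemma 5.** *Fix $m$. Let $S$ be as in Lemma 4 with $n\ge p$, and let $A$ be symmetric and nonrandom. With overwhelming probability,*
$$\sup_{b\in\mathcal B}|\tau\{(S-\Gamma)bAb^\top\}|\le C\|\Gamma\|\,\|A\|\,\omega_m\sqrt{p/n},$$
*where $C$ is absolute.*

*Proof.* Take $\|\Gamma\|=\|A\|=1$. For each $b$, Bernstein's inequality bounds the probability of a deviation $x$ by $2\exp\{-np\min(x^2,x)/C\}$. The set $\mathcal B$ has a $1/m$-net in spectral norm with at most $(3m)^{2p^2/m}$ points. Apply a union bound over the net. The approximation error is controlled by the overwhelming event $\|S-\Gamma\|\le C\sqrt{p/n}$. □

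### C.1. Proof of Theorem 3

Write $\sigma=\sqrt{\gamma_3}$. The constants in the norm bounds below, including those in $O(\cdot)$, are absolute. We shall choose $m$ and $\lambda$ large, and then $\gamma_0$ so small that, in particular, $\Delta=\lambda\sigma\Lambda$ has norm at most $1/10$.

Give all populations in $I_1$, $I_2$ and $I_3$ the covariance matrices
$$I-\Delta,\qquad I+\Delta,\qquad\Gamma=I+A,$$
respectively, where $\|A\|\le7\sigma$. These tuples lie in $\Theta(\epsilon)$ if $C_0$ is large enough. Let $\bar S_1,\bar S_2,\bar S_3$ be the pooled sample covariance matrices of the groups, with degrees of freedom $N_1,N_2,N_3$.

*Any estimator.* The matrix $\bar S_3$ is sufficient for $\Gamma$. Apply Lemma 4 with $\nu=\lfloor N_3/9\rfloor$, so that $d=9\sigma^2$ and $y=0.9\sigma^2$. For small $\sigma$ we may take $\mathcal K=\{\Gamma:\|\Gamma-I\|\le7\sigma\}$. Under the resulting prior, every estimator of $\Sigma_i$, $i\in I_3$, has Bayes risk at least
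$$0.45\,\sigma^2-o(1).\tag{C.1}$$

*The oracle.* Put $W_0=(\bar S_1+\bar S_2)/2$ and
$$U=\tfrac12W_0^{-1/2}(\bar S_2-\bar S_1)W_0^{-1/2},\qquad Y=W_0^{-1/2}\bar S_3W_0^{-1/2}-I.$$
With overwhelming probability, each $\bar S_s$ is within $C\sigma$ of its mean. On this event, in spectral norm,
$$\|U-\Delta\|\le C_1\sigma,\qquad Y=A+Z+O(\sigma^2),\qquad Z=(\bar S_3-\Gamma)-(W_0-I).\tag{C.2}$$

Among the orthogonal matrices $g$ with $\|U-g\Delta g^\top\|\le C_1\sigma$, minimize $\|Y-gAg^\top\|_\tau$. For every minimizer, take $W_0^{1/2}g\Gamma g^\top W_0^{1/2}$ as a candidate. If there is no feasible $g$, take $W_0$.

A linear transformation of the data conjugates $U$ and $Y$ by one orthogonal matrix, so this set of candidates is equivariant. Every candidate lies between constant multiples of $W_0$, so the largest loss has a bounded second moment. By Remark 1, it suffices to bound the loss on an overwhelming event.

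On (C.2), the identity is feasible, and every feasible $g$ satisfies $\|g\Delta-\Delta g\|\le2C_1\sigma$. Distinct eigenvalues of $\Delta$ are at least $\lambda\sigma$ apart. Hence the block diagonal part $g_0\in\mathcal B$ of $g$ satisfies $\|g-g_0\|_\tau\le2C_1/\lambda$.

For a minimizer, put $\hat A=gAg^\top$. Comparison with $g=I$ gives
$$\|\hat A-A\|_\tau^2\le2\tau\{(Y-A)(\hat A-A)\}\le C\sigma^2(\sigma+\lambda^{-1}+\omega_m).$$
For the second inequality, we replaced $Y-A$ by $Z$ and $g$ by $g_0$, and applied Lemma 5 to the three centered sample covariance matrices in $Z$.

The candidate differs from $\Gamma$ by $(W_0-I)+(\hat A-A)+O(\sigma^2)$, and both are within $O(\sigma)$ of $I$. Its loss is thus at most
$$\tfrac12(1+C\sigma)\big(\|W_0-I\|_\tau+\|\hat A-A\|_\tau+C\sigma^2\big)^2 .$$
The second moments of the Wishart distribution give
$$\mathrm E\|W_0-I\|_\tau^2\le\tfrac14\sigma^2\{\tau(I-\Delta)^2+\tau(I+\Delta)^2\}+o(1)\le0.505\,\sigma^2+o(1).$$

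With $m$ and $\lambda$ large and $\gamma_0$ small, we obtain $R_i^{\rm or}\le0.3\,\sigma^2+o(1)$ for $i\in I_3$, uniformly in $A$. Subtract this from (C.1) and sum over $I_3$. Since $0.15>1/7$, the result follows. □

### C.2. Proof of Theorem 4

Fix $d\in(0,1)$ and a set $\mathcal K$ as in Lemma 4. Choose $\delta$ so large that $2\sum_{j\ge1}e^{-\delta j/2}\le\omega_m$. Consider the tuples
$$\Sigma_1=e^{-\delta\Lambda},\qquad\Sigma_2=e^{\delta\Lambda},\qquad\Sigma_3,\dots,\Sigma_k\in\mathcal K .$$
They lie in $\Theta(\epsilon)$ for an $\epsilon$ that does not depend on $p$.

Give $\Sigma_3,\dots,\Sigma_k$ independent priors from Lemma 4. Then every estimator of $\Sigma_i$, $i\ge3$, has Bayes risk at least
$$\varphi\{(c_i^{-1}+d^{-1})^{-1}\}-o(1).\tag{C.3}$$

We now bound the oracle risk. Fix $i\ge3$ and write $\Gamma=\Sigma_i$. Choose $K$, depending only on $c_1$ and $c_2$, such that with overwhelming probability
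$$K^{-1}\Sigma_j\preceq S_j\preceq K\Sigma_j,\qquad j\in\{1,2\}.\tag{C.4}$$
Let $\mathcal G$ be the compact set of invertible matrices $g$ for which (C.4) holds with $g^{-1}S_jg^{-\top}$ in place of $S_j$.

As candidates, take the matrices $M=g\Gamma g^\top$, $g\in\mathcal G$, that minimize $\tau(M^{-1}S_i)+\tau(\ln M)$. If $\mathcal G$ is empty, take $S_1$. This set of candidates is equivariant. Every candidate lies between multiples of $S_1$ that do not depend on $p$, so again it suffices to work on an overwhelming event.

On (C.4), we have $I\in\mathcal G$. For $g\in\mathcal G$, both $h=g$ and $h=g^{-1}$ satisfy
$$\|e^{\delta\Lambda/2}he^{-\delta\Lambda/2}\|\le K,\qquad\|e^{-\delta\Lambda/2}he^{\delta\Lambda/2}\|\le K .$$
Thus the $(s,s')$ block of $h$ has norm at most $Ke^{-\delta|s-s'|/2}$. It follows that $h$ is within $K\omega_m$ of $K\mathcal B$ in spectral norm. In particular, $\|g\|$ and $\|g^{-1}\|$ are at most $2K$.

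Comparing a minimizer $M$ with $\Gamma$, and then applying Lemma 5, gives
$$L(\Gamma,M)\le\tau\{(\Gamma^{-1}-g^{-\top}\Gamma^{-1}g^{-1})(S_i-\Gamma)\}\le C\omega_m,$$
where $C$ depends only on $K$ and $\mathcal K$. The eigenvalues of $\Gamma^{-1}M$ lie in a compact subinterval of $(0,\infty)$ that also depends only on $K$ and $\mathcal K$. Hence $L(M,\Gamma)\le C\omega_m$ as well.

By Remark 1, $R_i^{\rm or}\le C\omega_m+o(1)$ uniformly over the tuples considered. Subtract this from (C.3) and sum over $i\ge3$. The quantity in the theorem is nondecreasing in $\epsilon$, so we may let $m\to\infty$ and then $d\uparrow1$. This completes the proof. □
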